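# Where Importance Weighting Puts Local Minima in Optimal Transport Based Domain Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted Wasserstein regularized risk ($\mathrm W^2\mathrm R^2$) of Koç et al. (2026) relaxes domain alignment by reweighting the source sample, with the aim of easing optimization. We ask where its local minima lie, and answer the question for least squares with Gaussian data. Without weighting, the local minima accumulate on a set of measure zero, and in the absence of shift they all converge to the true model. With weighting, they fill an explicit open region, whose boundary we determine exactly. For nearest neighbor weights and no shift, the region consists of the models whose predictions and residuals have correlation below $1/2$ in absolute value. Some of these models are worse than predicting zero. Entropy regularization of strength $n^{-\theta}$ enlarges the region as $\theta$ decreases from $1$ to $2/3$, and then removes it. We also find the critical order of unweighted source risk that must be added to remove it.

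## 1. Introduction

A common approach to unsupervised domain adaptation adds to the source risk an optimal transport (OT) distance between the two domains (Courty et al., 2017; Koç et al., 2025). The resulting Wasserstein regularized risk (WRR) is not convex. Koç et al. (2026, Appendix B) exhibit two local minima in a least squares problem with two points per domain, and propose $\mathrm W^2\mathrm R^2$ partly in response.

In $\mathrm W^2\mathrm R^2$, weights on the source sample are optimized along with the model. The transport problem becomes semi-relaxed, and is solved by nearest neighbors or, with entropy regularization, by a softmax. Koç et al. warn that these weights can have high variance, and they add further regularization in their experiments.

Weighting lowers the value of the objective, but to our knowledge its effect on the local minima has not been studied. Passing to the population objective does not help. Each target point can choose a source point whose residual happens to be almost zero, so $\mathrm W^2\mathrm R^2$ tends to zero at good and bad models alike.

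We show that the landscape is decided by a competition between two lower order terms. Sampling noise in the bulk of the data creates local minima. Target points beyond the reach of the source sample create a slope that destroys them. The two terms balance on an explicit hypersurface (Theorem 3.1). We then determine how much regularization removes the region that it encloses (Theorems 4.1 and 4.2).

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. We abbreviate "with probability tending to one as $n\to\infty$" to w.h.p.

## 2. Background and Related Work

### 2.1. Data Model

Fix $d\ge2$, a nonzero $b\in\mathbb R^d$, and $\sigma,\lambda>0$. Under the source distribution $p$,
$$x\sim\mathcal N(0,I),\qquad y=b^{\mathrm T}x+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2)\text{ independent of }x.$$
Target inputs have law $x'\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. A general source covariance reduces to this case by a linear change of variables. *No shift* means $\mu=0$ and $\Sigma=I$. We observe $n$ source pairs and $n$ target inputs, all independent.

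### 2.2. Alignment Objectives

Let $\mathcal S(\beta)=\frac1n\sum_i(y_i-\beta^{\mathrm T}x_i)^2$ be the empirical source risk. The least squares WRR is
$$\mathcal R(\beta)=\mathcal S(\beta)+\lambda W_2^2\Big(\tfrac1n\textstyle\sum_i\delta_{\beta^{\mathrm T}x_i},\ \tfrac1n\sum_j\delta_{\beta^{\mathrm T}x'_j}\Big).$$
For a source point $\omega=(x,y)$ and a target prediction $v$, put
$$\zeta=\zeta(\omega;\beta,v)=\big(y-\beta^{\mathrm T}x,\ \sqrt\lambda\,(\beta^{\mathrm T}x-v)\big)\in\mathbb R^2 .$$
The $\mathrm W^2\mathrm R^2$ objective is the value of the semi-relaxed OT problem with cost $|\zeta|^2$ and entropy regularization $\varepsilon$ (Koç et al., 2026, Eqs. (8) and (11)). Up to an additive constant, it equals
$$\mathcal L(\beta)=\frac1n\sum_jD(\beta,\beta^{\mathrm T}x'_j),\qquad D(\beta,v)=-\varepsilon\log\sum_ie^{-|\zeta_i|^2/\varepsilon}.\tag{1}$$
At $\varepsilon=0$, $D$ is the nearest neighbor cost $D_0=\min_i|\zeta_i|^2$.

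We take $\varepsilon=n^{-\theta}$ with $\theta\in(0,\infty]$, where $\theta=\infty$ means $\varepsilon=0$. With $\vartheta=\min(\theta,1)$, define
$$h=n^{-\vartheta/2},\qquad g=\sqrt{h/n},\qquad \gamma_c=\max\Big\{\frac4{2+\vartheta},\frac1\vartheta\Big\}.\tag{2}$$
Then $n^{-1/\gamma_c}=\max(g,h^2)$, and $h^2\le g$ exactly when $\theta\ge2/3$.

### 2.3. Related Work

**Empirical landscapes.** Empirical critical points approach population critical points for smooth losses (Mei et al., 2018) and for balanced OT objectives with smooth costs (Le, 2026). Such results give no information when the limit is constant. For robust phase retrieval with $d\ge4$, Wang et al. (2026) show that the expected number of spurious minima is $\Omega(n^{d/2-1})$, and that one exists with probability bounded away from zero. Their minima approach the population saddle set. Ours occur w.h.p. and fill an open set.

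**Weights and smoothing.** Lang et al. (2026) identify minimum Wasserstein weights with nearest neighbor weights and analyze the resulting estimator of a mean. Their cost involves neither a model nor its loss. Kernel density estimators develop spurious modes throughout the bulk once the bandwidth falls to order $n^{-1/3}$ (Mammen, 1995; Geshkovski et al., 2024). The exponent $2/3$ below comes from the same balance, with bandwidth $\sqrt\varepsilon$.

**Techniques.** We bound fluctuations through add-one costs, as in Penrose and Yukich (2001). Our existence proof combines planting (Achlioptas and Coja-Oghlan, 2008) with the standard second moment bound for mixtures (Ingster and Suslina, 2003). Chatterjee (2019) uses undetectable perturbations in a related way to bound fluctuations from below.

## 3. Local Minima of the Weighted Objective

We first record what happens without weighting.

**Definition 3.1.** An objective has *thin minima* if there is a deterministic closed set of Lebesgue measure zero such that each compact set disjoint from it contains, w.h.p., no local minimum.

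**Proposition 3.1.** *WRR has thin minima. With no shift, the largest distance from a local minimum of WRR to $b$ tends to zero in probability.*

This is a standard consistency statement (compare Le, 2026), included as a baseline.

For the weighted objective, let $u=\beta^{\mathrm T}x$ and $r=y-u$ be the source prediction and residual. Let $b_\perp$ be the component of $b$ orthogonal to $\beta$.

**Definition 3.2** (Tail ratio). For $\beta\ne0$, put $s^2=\beta^{\mathrm T}\Sigma\beta$, $t^2=\operatorname{Var}(u\mid r)$, and
$$\gamma(\beta)=\frac{s^2}{t^2}=\frac{\beta^{\mathrm T}\Sigma\beta}{|\beta|^2}\cdot\frac{\sigma^2+|b-\beta|^2}{\sigma^2+|b_\perp|^2}.\tag{3}$$

The tail ratio compares the spread of the target predictions with that of the source predictions having zero residual. We also need the vectors
$$z=\mathbb E[x\mid u=1,r=0]=\frac\beta{|\beta|^2}+\Big(1-\frac{\beta^{\mathrm T}b}{|\beta|^2}\Big)\frac{b_\perp}{\sigma^2+|b_\perp|^2},\qquad z'=\frac{\Sigma\beta}{s^2},\tag{4}$$
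and the closed set $\mathcal E=\{0\}\cup\{\beta:z=z'\}$. This set has measure zero: $z-z'$ is a rational function of $\beta$, and it has a nonzero limit at infinity along any ray not parallel to $b$.

**Theorem 3.1.** *Let $\theta\ge2/3$, so that $\gamma_c=4/(2+\vartheta)$.*

*(a) For every compact $\mathcal K\subset\{\gamma<\gamma_c\}$ and $\eta>0$, there is a constant $A$ such that, for all large $n$ and every $\beta_0\in\mathcal K$,*
$$\Pr\big(\mathcal L\text{ has a local minimum within distance }Ah\text{ of }\beta_0\big)\ge1-\eta .$$

*(b) Every compact $\mathcal K\subset\{\gamma>\gamma_c\}\setminus\mathcal E$ contains, w.h.p., no local minimum of $\mathcal L$.*

*Proof Sketch.* The bulk contributes gradient noise of order $g$, and the target tail contributes a slope of order $n^{-1/\gamma+o(1)}$. For (a), we slightly raise the probability of source points that fit one of many models near $\beta_0$. This creates a local minimum. If that model is chosen at random, the change is statistically undetectable, so the original sample must have such a minimum too. For (b), we follow a direction that increases $s$ and keeps $t$ fixed to first order. The derivative in this direction is positive throughout $\mathcal K$. Complete proofs are in Appendix A. □

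**Analysis.** By (3), the region $\{\gamma<\gamma_c\}$ is nonempty exactly when the smallest eigenvalue of $\Sigma$ is below $\gamma_c$. It does not depend on $\lambda$ or $\mu$.

Apply (a) on a grid of spacing $3Ah$, and apply Markov's inequality to the number of failures. It follows that each ball in the region contains at least $c_\eta h^{-d}$ local minima with probability at least $1-2\eta$. For nearest neighbor weights, this is $c_\eta n^{d/2}$.

**Corollary 3.1.** *With no shift and $\varepsilon=0$, the local minima of $\mathcal L$ become dense in*
$$\{\beta\neq0:\ |\operatorname{corr}(u,r)|<1/2\}.$$
*W.h.p. there are none in a given compact subset of $\{|\operatorname{corr}(u,r)|>1/2\}\setminus\mathbb Rb$. For every $\eta>0$, w.h.p. some local minimum has risk at least $4/3-\eta$ times that of the zero predictor.*

*Proof.* Here $\gamma=1/(1-\operatorname{corr}(u,r)^2)$, and (4) gives $\mathcal E=\mathbb Rb\cup\{\gamma=1\}$. For $\beta\perp b$, (3) is the ratio of the risk of $\beta$ to the risk of $0$. □

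Thus, on the same data for which every local minimum of WRR is consistent, weighting creates local minima that are worse than not learning at all.

## 4. Regularizing the Weighted Objective

**Entropy regularization.** As $\theta$ decreases from $1$ to $2/3$, the threshold $\gamma_c$ rises from $4/3$ to $3/2$. Weak smoothing therefore enlarges the region. The next result shows that the region then disappears abruptly.

**Theorem 4.1.** *If $0<\theta<2/3$, then $\mathcal L$ has thin minima.*

**Adding unweighted risk.** In their experiments, Koç et al. (2026, Eq. (14)) add the unweighted source risk to the objective. A vanishing multiple of it already removes the region.

**Theorem 4.2.** *Let $\theta\ge2/3$ and $a\ge0$. If $a\ge(2+\vartheta)/4$, then Theorem 3.1 holds unchanged for $\mathcal L+n^{-a}\mathcal S$. If $a<(2+\vartheta)/4$, then this objective has thin minima.*

For nearest neighbor weights, the critical multiple is $n^{-3/4}$.

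## 5. Conclusion

We located the local minima of semi-relaxed $\mathrm W^2\mathrm R^2$ for Gaussian least squares, up to a set of measure zero. Weighting alone can make the landscape much worse than that of WRR. Entropy regularization and unweighted source risk each remove the resulting region of minima, at explicit thresholds.

The results concern fixed dimension and compact parameter sets. They leave open what happens on $\mathcal E$ outside the region, and they do not cover KL penalties on the marginals. The wells that we construct are shallow, so we make no claim that stochastic optimizers stay in them.

## References

- Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. FOCS, 2008.
- Burkholder, D. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- Chatterjee, S. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 2019.
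- Courty, N., Flamary, R., Habrard, A., and Rakotomamonjy, A. Joint distribution optimal transportation for domain adaptation. NeurIPS, 2017.
- Geshkovski, B., Rigollet, P., and Sun, Y. On the number of modes of Gaussian kernel density estimators. arXiv:2412.09080, 2024.
- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Koç, O., Soen, A., Chiang, C.-K., and Sugiyama, M. Domain adaptation and entanglement: an optimal transport perspective. AISTATS, 2025.
- Koç, O., Soen, A., Li, S., and Sugiyama, M. Incorporating importance weighting in optimal transport based domain alignment. ICML, 2026.
- Lang, J., Zhang, Q., and Liu, Y. Minimum Wasserstein distance estimator under covariate shift: closed-form, super-efficiency and irregularity. arXiv:2601.07282, 2026.
- Le, T. Convergence of empirical subgradients for optimal transport-based objectives. arXiv:2605.28134, 2026.
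- Mammen, E. On qualitative smoothness of kernel density estimates. *Statistics*, 1995.
- Mei, S., Bai, Y., and Montanari, A. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- Penrose, M. and Yukich, J. Central limit theorems for some graphs in computational geometry. *Ann. Appl. Probab.*, 2001.
- Wang, P., Díaz, M., and Jiang, L. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

# Appendix

## A. Proofs

We first collect some Gaussian estimates and prove four lemmas. The proofs of the main results follow.

### A.1. Preliminaries

Throughout, $n$ is large and $\beta$ ranges over a compact set $\mathcal K\not\ni0$, slightly enlarged when a neighborhood is needed. Constants $c,C>0$ may depend on $\mathcal K$, the fixed parameters, a moment order $k\ge2$, and a small fixed $\kappa\in(0,\vartheta/20]$. *Negligible* means smaller than every power of $n$. Put
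$$L=\log n,\qquad \ell=L^{-1/2},\qquad \langle v\rangle=1+|v|.$$

**Gaussian estimates.** Let $f=f_{\beta,v}$ be the density of $\zeta$, and let $q_\beta$ be the density of $\beta^{\mathrm T}x'$. Define
$$\rho=nf(0)=nf_0(\beta)e^{-v^2/2t^2},\qquad h_v=\max(\sqrt\varepsilon,\rho^{-1/2}),\qquad N=\rho h_v^2\ge1,$$
where $1/f_0=2\pi t\sqrt{\lambda(\sigma^2+|b-\beta|^2)}$. Then
$$\rho\,e^{-C(|v||\zeta|+|\zeta|^2)}\le nf(\zeta)\le\rho\,e^{C|v||\zeta|},\qquad x=vz+B\zeta+x^\perp.\tag{5}$$
Here $B$ is a bounded matrix, and $x^\perp$ is a centered Gaussian vector, independent of $\zeta$, with covariance at most $I$.

Call $v$ *inner* if $\rho\ge L^{1.1}$, and *outer* otherwise. Thus $v$ is inner when $|v|\le v_*$, where
$$v_*^2=2t^2(L-1.1\log L+\log f_0).$$
The map $\beta\mapsto v_*$ is $C\sqrt L$-Lipschitz, and $h_v=o(\ell)$ uniformly over inner $v$. The outer target mass satisfies
$$Q=\int_{\rm outer}q_\beta\asymp\ell\,\big(q_\beta(v_*)+q_\beta(-v_*)\big)=n^{-1/\gamma+o(1)}.\tag{6}$$
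For fixed $a,a'\ge0$,
$$\int_{\rm inner}\langle v\rangle^{a'}q_\beta\,\rho^{-a}\,dv\le C(n^{-a}+n^\kappa Q).\tag{7}$$
Indeed, if $a\le1/\gamma-\kappa/2$, the left side is at most $n^{-a}$ times a uniformly convergent Gaussian integral. Otherwise the integrand is at most $n^{\kappa/2+o(1)}Q$.

**Truncation.** Let $\tilde D$ be the soft minimum in (1) with one extra, constant cost $\ell^2$. Its derivatives are $\partial\tilde D=\sum_i\pi_i\,\partial|\zeta_i|^2$, where the $\pi_i$ are softmax weights and $\sum_i\pi_i\le1$.

At $\varepsilon=0$, all weight goes to one minimizer, and we use this formula, or its analogue for $D$, to define derivatives at ties. For fixed $\beta$, ties almost surely occur at only finitely many $v$.

**Lemma A.1.** *W.h.p. the following event $\mathcal G$ holds.*

1. *For all $i,j$, we have $|x_i|^2+\xi_i^2/\sigma^2\le2L+C\log L$ and $|x'_j|^2\le CL$.*
2. *For all $\beta\in\mathcal K$, we have $D_0\le\ell^2/2$ at every inner $v$, and $D_0\le L^2/n$ on a given bounded interval of $v$.*
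3. *For all $\beta\in\mathcal K$ and $v=\pm v_*$, at most $CL^{0.1}$ source points have $|\zeta_i|\le(1+\sqrt\lambda)\ell$.*

*Proof.* Item 1 follows from chi-squared tail bounds. It makes each $\zeta_i$ a $C\sqrt L$-Lipschitz function of $(\beta,v)$.

For item 3 and the first claim of item 2, it therefore suffices to check an $L^{-2}$-net of the relevant pairs $(\beta,v)$, with radii changed by a factor of two. This net has $L^{O(1)}$ points. By (5), each count is binomial with mean of order $\rho\ell^2\ge L^{0.1}$, with equality at $\pm v_*$. Chernoff's bound gives failure probability at most $e^{-cL^{0.1}}$ at each point.

For the remaining claim, use an $n^{-1}$-net. A disc of radius $L/(2\sqrt n)$ is empty with probability at most $e^{-cL^2}$. □

**Passing from nets to all parameters.** Work on $\mathcal G$, with $|v|\le C\sqrt L$. The functions $\tilde D(\cdot,v)$, $\mathcal L$ and $\beta\mapsto D(\beta,\beta^{\mathrm T}x'_j)$ are minima, over weights, of quadratics whose gradients and Hessians are bounded by $CL$. Each such function $\Phi$ therefore satisfies $|\nabla\Phi|\le CL$ and
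$$(\nabla\Phi(\beta')-\nabla\Phi(\beta))^{\mathrm T}(\beta'-\beta)\le CL|\beta'-\beta|^2.$$
If $\delta$ is bounded, $\tau\le1$, and $\beta_\pm$ lies within $\tau^2$ of $\beta\pm\tau\delta$, it follows that
$$\partial_\delta\Phi(\beta_+)-CL\tau\le\partial_\delta\Phi(\beta)\le\partial_\delta\Phi(\beta_-)+CL\tau.\tag{8}$$
At a local minimum every active quadratic is stationary, so $\nabla\Phi=0$. Taking $\tau=n^{-2}$ gives the following.

> **Net criterion.** Let $\delta(\beta)$ be a fixed smooth vector field. On $\mathcal G$, if $\delta^{\mathrm T}\nabla\mathcal L\ge1/n$ on an $n^{-4}$-net of a neighborhood of $\mathcal K$, then $\mathcal L$ has no local minimum in $\mathcal K$.

By Markov's inequality with large $k$, a bound valid in every $L^k$ holds w.h.p. on this whole net, at the price of a factor $n^\kappa$.

### A.2. Moment Bounds

In this subsection the source points are i.i.d. from any law $p'$ with $1/2\le dp'/dp\le2$. Constants do not depend on $p'$, and the bounds are unchanged if one source point is removed.

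Let $\Delta_\omega$ denote the change caused by adding a fixed point $\omega=(x,y)$ to $n-1$ source points, and let $\pi_\omega$ be the weight it receives. Let $\partial$ be the derivative in $(\beta,v)$ along a bounded direction $(\delta,\delta_0)$. Put
$$m=1+|v\,\delta^{\mathrm T}z|,\qquad\phi=\exp(-c|\zeta(\omega)|^2/h_v^2),$$
where $c$ may decrease from line to line. For inner $v$ and fixed $a,a'\ge0$, (5) gives
$$n\int\phi\,|\zeta|^a(m+|\delta^{\mathrm T}x|)^{a'}\,dp'\le CNh_v^am^{a'}.\tag{9}$$

**Lemma A.2.** *Let $v$ be inner.*

*(a) $\|\pi_\omega\|_k\le C\phi/N$ and $\|\Delta_\omega\tilde D\|_k\le C\phi/\rho$.*

*(b) $\|\partial\tilde D\|_k\le Cmh_v$ and $\|\Delta_\omega\partial\tilde D\|_k\le C(m+|\delta^{\mathrm T}x|)\phi/(\rho h_v)$.*

*(c) $\Delta_\omega\tilde D\le0$. If $|\zeta(\omega)|\le C_0h_v$, then $\mathbb E\Delta_\omega\tilde D\le-c/\rho$, with $c$ depending on $C_0$.*

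*(d) If $p'=p$, then $|\mathbb E\partial\tilde D|\le C\langle v\rangle^2h_v^2$. If also $\delta^{\mathrm T}z=\delta_0=0$, then $|\mathbb E\partial\tilde D|\le Ch_v^2$.*

*Proof.* (a) For $C\le a\le\ell^2/h_v^2$, the number of points with $|\zeta_i|^2\le ah_v^2$ is binomial with mean of order $aN$. It is less than $N$ with probability at most $e^{-caN}$.

Suppose first that $N$ exceeds a large constant depending on $k$. Then $h_v^2=\varepsilon$. With $Z=e^{-\tilde D/\varepsilon}$, we get $\Pr(N/Z>e^a)\le e^{-caN}$ in the above range of $a$. The extra cost ensures that $N/Z\le e^{2\ell^2/\varepsilon}$ always. Hence $\|N/Z\|_k\le C$. Both bounds now follow from
$$\pi_\omega=\frac T{1+T},\qquad\Delta_\omega\tilde D=-\varepsilon\log(1+T),\qquad T=\frac{e^{-|\zeta|^2/\varepsilon}}Z.\tag{10}$$

If instead $N$ is bounded, put $Y=\min(D_0,\ell^2)$. Then $\Pr(Y>ah_v^2)\le Ce^{-ca}$ for all $a\geq0$. The bounds follow from $\varepsilon\le h_v^2\le C/\rho$ and
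$$\pi_\omega\le\mathbf 1_{Y\ge|\zeta|^2/2}+e^{-|\zeta|^2/2h_v^2},\qquad|\Delta_\omega\tilde D|\le(Y+\varepsilon)\mathbf 1_{Y\ge|\zeta|^2/2}+\varepsilon e^{-|\zeta|^2/2h_v^2}.$$

(b) We have $\big|\partial|\zeta|^2\big|\le C|\zeta|(1+|\delta^{\mathrm T}x|)$. Jensen's inequality, exchangeability, (a) and (9) give
$$\mathbb E|\partial\tilde D|^k\le n\int\mathbb E\pi_\omega\,\big|\partial|\zeta|^2\big|^k\,dp'\le C(mh_v)^k.$$
For the second bound, apply Hölder's inequality to $\Delta_\omega\partial\tilde D=\pi_\omega(\partial|\zeta|^2-\partial\tilde D)$.

(c) Adding a cost can only lower a soft minimum. If $\rho\varepsilon\ge1$, then $\mathbb EZ\le CN$, and the claim follows from (10) and Jensen's inequality in $Z$.

Otherwise $h_v^2=1/\rho$. For a large constant $a$, the event that no point has $|\zeta_i|^2\le ah_v^2$ has probability at least $e^{-Ca}$. Conditionally on this event,
$$Z'=e^{-\ell^2/h_v^2}+\sum_ie^{-|\zeta_i|^2/h_v^2}$$
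has mean at most $Ce^{-a/2}$. Since $\varepsilon\le h_v^2$, we have $\tilde D\ge-h_v^2\log Z'$. So $\tilde D\ge(C_0^2+1)h_v^2$ with conditional probability at least $1/2$. Adding $\omega$ then lowers $\tilde D$ by at least $h_v^2$.

(d) The variable $\tilde D$ is a fixed symmetric function of the $\zeta_i$. Differentiating their joint density, and using that the score has mean zero, gives
$$\mathbb E\partial\tilde D=n\int\mathbb E[\Delta_\omega\tilde D]\,(\partial\log f)(\zeta)\,dp(\omega).\tag{11}$$
Here $\partial$ acts on the parameters of $f$, so $|\partial\log f|\le C(\langle v\rangle+|\zeta|)^2$. The first bound follows from (a) and (9).

For the second bound, condition on all the $\zeta_i$. By (5), $\delta^{\mathrm T}x_i$ has conditional mean $O(|\zeta_i|)$. Hence $|\mathbb E\partial\tilde D|\le C\,\mathbb E\sum_i\pi_i|\zeta_i|^2\le Ch_v^2$. □

Averaging over $v$ reduces the fluctuations.

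**Lemma A.3.** *Let $I$ be an interval containing an inner point $v$, with $c\ell\le|I|\le C/\langle v\rangle$. Let $\psi$ be deterministic, bounded by one, and supported on the inner part of $I$. Then $X=\int\psi\,\partial\tilde D$ satisfies*
$$\|X-\mathbb EX\|_k\le Cm\sqrt{|I|h_v/\rho}.$$

*Proof.* The Burkholder–Rosenthal inequality (Burkholder, 1973) states that martingale differences $d_i$ satisfy
$$\Big\|\sum d_i\Big\|_k\le C\Big\|\sum\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big\|_{k/2}^{1/2}+C\Big(\sum\|d_i\|_k^k\Big)^{1/k}.\tag{12}$$
Reveal the source points one at a time. In the $i$th difference, $X$ can be replaced by $\Delta_{\omega_i}X$. Jensen's and Minkowski's inequalities then give
$$\|X-\mathbb EX\|_k\le C\sum_{a\in\{2,k\}}\Big(n\int\|\Delta_\omega X\|_k^a\,dp'\Big)^{1/a}.$$
The quantities $m,\rho,h_v$ vary by bounded factors on $I$. Also $h_v^{-1}\int_I\phi\,dv\le C$, so the $a$th power of this expression is at most a constant times itself. Lemma A.2(b) and (9) yield
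$$n\int\|\Delta_\omega X\|_k^a\,dp'\le C(m/\rho)^a\,\rho|I|h_v .$$
Since $\rho|I|h_v\ge1$, the term with $a=2$ dominates. □

We now include the target sample. Let $G(x')=\nabla_\beta[\tilde D(\beta,\beta^{\mathrm T}x')]$ when $\beta^{\mathrm T}x'$ is inner, and use $D$ in place of $\tilde D$ when it is outer. For a deterministic set $\mathcal T\subset\mathbb R^d$, put
$$G_{\mathcal T}=\frac1n\sum_j\mathbf 1_{\mathcal T}(x'_j)G(x'_j),\qquad\bar G_{\mathcal T}=\mathbb E[G_{\mathcal T}\mid\text{source sample}].$$
On $\mathcal G$, the extra cost has weight at most $e^{-\ell^2/2\varepsilon}$ at inner points. Hence $\nabla\mathcal L-G_{\mathbb R^d}$ is negligible.

**Lemma A.4.** *Uniformly in $\mathcal T$,*
$$\|G_{\mathcal T}-\bar G_{\mathcal T}\|_k\le Cn^{\kappa-1/2}(h+\sqrt Q),\qquad\|G_{\mathcal T}-\mathbb EG_{\mathcal T}\|_k\le C(g+n^{2\kappa}Q).$$
*If $p'=p$, then also $|\mathbb EG_{\mathcal T}|\le C(h^2+n^\kappa Q)$.*

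*Proof.* At inner points, $G(x')=\nabla_\beta\tilde D+x'\partial_v\tilde D$, so $\|G(x')\|_k\le C(1+|x'|)h_v$. At outer points, $\|G(x')\|_k\le C(L+|x'|^2)$. By (7),
$$\mathbb E_{x'}\|G(x')\|_k^2\le C(h^2+n^\kappa Q).$$
Apply (12) to the target points, conditionally on the source sample. We may assume $k>1/\kappa$. The last term of (12) is then at most $CLn^{-1+1/k}\le Cn^{\kappa-1/2}h$. This proves the first bound.

The outer part of $\bar G_{\mathcal T}$ has $L^k$ norm at most $CLQ$. The inner part is an integral of derivatives of $\tilde D$ against weights bounded by $C\langle v\rangle q_\beta$. Split it into intervals of length comparable to $1/\langle v\rangle$. Lemma A.3 and (7) bound its centered $L^k$ norm by
$$C\int_{\rm inner}\langle v\rangle^Cq_\beta\,\big(\varepsilon^{1/4}\rho^{-1/2}+\rho^{-3/4}\big)\,dv\le C(g+n^\kappa Q).$$
The second bound follows because $n^{\kappa-1/2}h\le g$ and $n^{\kappa-1/2}\sqrt Q\le n^{-1}+n^{2\kappa}Q$. The bound on the mean follows from Lemma A.2(d) and (7). □

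### A.3. Proof of Theorem 3.1(a)

Choose $\kappa$ so that $n^{2\kappa}Q=o(g)$ near $\mathcal K$. Note that $h^2\le g=o(h)$. We will choose large constants $R,M,K$, in this order. The constants $c,C$ do not depend on $M$ or $K$, and all models below lie within $O(h)$ of $\beta_0$.

**Removing the tail.** Let $\mathcal T=\{x':|\beta_0^{\mathrm T}x'|\le v_*(\beta_0)-1,\ |x'|\le L\}$, and put
$$F(\beta)=\frac1n\sum_j\mathbf 1_{\mathcal T}(x'_j)\tilde D(\beta,\beta^{\mathrm T}x'_j).$$
All predictions in this sum are inner, so $\nabla F=G_{\mathcal T}$. Since $\Pr(x'\notin\mathcal T)\le n^{o(1)}Q$, Markov's inequality and Lemma A.1 show that $\mathcal L-F$ is w.h.p. $o(g)$-Lipschitz on the models considered.

**Planting a minimum.** For $\nu=1,\dots,K$, define
$$\beta_\nu=(1+2\nu h)\beta_0,\qquad A_\nu=\{(x,y):1\le\beta_0^{\mathrm T}x\le2,\ |y-\beta_\nu^{\mathrm T}x|\le h/2\}.$$
These sets are disjoint, and $p(A_\nu)\asymp h$. For $0\le a\le Mg$, let
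$$p_{\nu,a}=(1-a)p+a\,p(\cdot\mid A_\nu).$$
Its density with respect to $p$ is $1+o(1)$, so Section A.2 applies. Write $\Pr_\nu$ and $\mathbb E_\nu$ when the source law is $p_{\nu,Mg}$.

Let $\Psi_a(\beta,\omega)=-n\,\mathbb E\Delta_\omega F(\beta)\ge0$, computed under $p_{\nu,a}$. Differentiating in $a$ gives
$$\mathbb E_\nu F(\beta)-\mathbb EF(\beta)=-\int_0^{Mg}\!\!\int\Psi_a(\beta,\omega)\,\big[p(d\omega\mid A_\nu)-p(d\omega)\big]\,da.\tag{13}$$
By Lemma A.2(a), $\Psi_a\le Cn\int_{\rm inner}q_\beta\,\phi/\rho\,dv$. We need three estimates.

First, (9) and (7) give $\int\Psi_a\,dp\le C(h^2+n^\kappa Q)=o(h)$.

Second, $\Psi_a(\beta_\nu,\omega)\ge ch$ for $\omega\in A_\nu$. Indeed, the inputs $x'\in\mathcal T$ with $|\beta_\nu^{\mathrm T}(x'-x)|\le h$ have probability at least $ch$. Lemma A.2(c) applies to each of them, with $\rho\asymp n$.

Third, if $\beta=\beta_\nu+h\delta$ with $|\delta|=R$, then
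$$\int\Psi_a(\beta,\omega)\,p(d\omega\mid A_\nu)\le Ch/R,\tag{14}$$
with $C$ independent of $R$. To see this, discard the negligible event $|x|>L$, so that $\beta^{\mathrm T}x\in[0,3]$. Inner $v$ with $|v|>4$ have $\phi\le e^{-cL^{1.1}}$ and contribute negligibly. The range $|v|\le4$ contributes at most
$$Ch\,e^{-c(y-\beta^{\mathrm T}x)^2/h^2}\le Ch\,e^{-c(\delta^{\mathrm T}x)^2/2}.$$
Since $\sigma>0$, we have $p(A_\nu\mid x)\le Ch$. The density of $x$ given $A_\nu$ is therefore at most $C$ times the standard Gaussian density. Integration proves (14).

Fix $R$ so that the bound in (14) is at most half of the second estimate. Lemma A.4 gives $|\nabla\mathbb EF|\le Cg$. By (13),
$$\mathbb E_\nu F(\beta)-\mathbb E_\nu F(\beta_\nu)\ge(cM-C)gh\qquad\text{whenever }|\beta-\beta_\nu|=Rh.$$

For $k>d$, Morrey's inequality bounds the oscillation of a Lipschitz function on a ball by $C$ times the radius times the volume-normalized $L^k$ norm of its gradient. Together with Lemma A.4, it shows that the oscillation of $F-\mathbb E_\nu F$ on $\{|\beta-\beta_\nu|\le Rh\}$ has $\mathbb E_\nu$-mean at most $Cgh$. For large $M$, the event
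$$W_\nu=\Big\{\min_{|\beta-\beta_\nu|=Rh}F(\beta)\ge F(\beta_\nu)+\sqrt M\,gh\Big\}$$
therefore satisfies $\Pr_\nu(W_\nu)\ge1-C/M$.

**Returning to the original law.** Let $\Lambda_\nu=d\Pr_\nu/d\Pr$. Disjointness and $ng^2=h$ give
$$\mathbb E\Lambda_\nu\Lambda_{\nu'}=(1-M^2g^2)^n\le1\quad(\nu\ne\nu'),\qquad\mathbb E\Lambda_\nu^2\le\Big(1+\frac{M^2g^2}{p(A_\nu)}\Big)^n\le e^{CM^2}.$$
Hence $\mathbb E\big|K^{-1}\sum_\nu\Lambda_\nu-1\big|\le(e^{CM^2}/K)^{1/2}$, and
$$\Pr\Big(\bigcup_\nu W_\nu\Big)\ge1-\frac CM-\Big(\frac{e^{CM^2}}K\Big)^{1/2}.$$
Choose $M$, and then $K$, so that this exceeds $1-\eta/2$.

Suppose that $W_\nu$ holds and that $\mathcal L-F$ is $o(g)$-Lipschitz. Then $\mathcal L$ is smaller at $\beta_\nu$ than anywhere on the surrounding sphere, so it has a local minimum inside. This proves the claim with $A=R+2K\max_{\mathcal K}|\beta|$.

For a larger $M$, the argument also tolerates adding any function that is w.h.p. $O(g)$-Lipschitz. □

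### A.4. Proof of Theorem 3.1(b)

This proof is valid for every $\theta>0$, with $\gamma_c$ as in (2). Choose $\kappa$ so that, near $\mathcal K$,
$$n^{3\kappa}\max(g,h^2)\le Q\qquad\text{and}\qquad(3/4-\kappa)\gamma>1.$$
In particular, $Q\ge n^{-3/4}$.

Since $\beta^{\mathrm T}z=\beta^{\mathrm T}z'=1$ and $z\ne z'$, the vectors $z,z'$ are linearly independent. Choose a smooth field $\delta$ with
$$\delta^{\mathrm T}z=0,\qquad\delta^{\mathrm T}z'=1.$$
By the net criterion, it suffices to prove that w.h.p. $\partial_\delta\mathcal L\ge cQL^{-0.2}$ on an $n^{-4}$-net.

Work on $\mathcal G$. By Lemma A.4, replacing $G_{\mathbb R^d}$ by $\bar G_{\mathbb R^d}$ on this net w.h.p. costs at most $Cn^{2\kappa-1/2}\sqrt Q\le Cn^{-1/40}Q$. Up to a negligible error, $\delta^{\mathrm T}\bar G_{\mathbb R^d}$ equals $\partial_\delta\int q_\beta D\,dv$, and hence equals $T_1+T_2+T_3$, where
$$T_1=\int(\partial_\delta q_\beta)D,\qquad T_2=\int_{\rm outer}q_\beta\,\partial_\delta D,\qquad T_3=\int_{\rm inner}q_\beta\,\partial_\delta\tilde D.$$
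Put $U=L\int_{\rm outer}q_\beta D_0$. We show that $U\ge cQL^{-0.2}$, that $T_1\ge cU$, and that $T_2,T_3=o(U)$.

**The main term.** Consider the interval of length $\ell$ just beyond $v_*$, or just beyond $-v_*$. By Lemma A.1(3), at most $CL^{0.1}$ points have $|\zeta_i|\le\ell$ somewhere on it. On half of the interval, $v$ is at distance at least $c\ell L^{-0.1}$ from all their predictions. There $D_0\ge c\ell^2L^{-0.2}$, so (6) gives $U\ge cQL^{-0.2}$.

Next, $\partial_\delta s=s$. With $\bar v=\beta^{\mathrm T}\mu$, this gives
$$\partial_\delta\log q_\beta=\frac{(v-\bar v)^2+(v-\bar v)\delta^{\mathrm T}\mu}{s^2}-1,$$
which is at least $cv^2$ outside a bounded interval. Also $0\le D_0-D\le\varepsilon L$. Lemma A.1(2) now yields $T_1\ge cU-CL^2h^2\ge cU/2$.

**The outer error.** The idea is that a source point close to an outer $v$ is already almost as far from the origin as any sample point can be, which forces $x^\perp$ to be small.

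Project the standard Gaussian vector $(x,\xi/\sigma)$ orthogonally onto the plane that determines $(r,u)$. The length of the projection is the Mahalanobis norm of $(r,u)$. For outer $v$, this length is at least $v_*/t-C|\zeta|$. The vector $x^\perp$ consists of the first $d$ coordinates of the orthogonal remainder. By Lemma A.1(1), every source point therefore satisfies
$$|x_i^\perp|^2\le C\big(\log L+\sqrt L\,|\zeta_i|\big).$$
Since $\delta^{\mathrm T}z=0$, (5) gives
$$\big|\partial_\delta|\zeta_i|^2\big|\le C|\zeta_i|\big(|\zeta_i|+|x_i^\perp|\big)\le C\ell\big(L|\zeta_i|^2+\log L\big).$$
The softmax average of the $|\zeta_i|^2$ is at most $D_0+\varepsilon L$. Thus $|T_2|\le C\ell(U+Q\log L)=o(U)$.

**The inner error.** Here a loss of $n^\kappa$ is too large, so we adapt the net to the local density. Partition $\mathbb R$ into intervals $I$ of length $\ell$. Put $\rho_I=\max_I\rho$ and
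$$X_I(\beta)=\frac{\int_{I\cap\,\rm inner}q_\beta\,\partial_{\delta(\beta)}\tilde D}{\int_Iq_\beta},\qquad H(\rho)=\varepsilon+L^{1/4}\big(\varepsilon^{1/4}\rho^{-1/2}+\rho^{-3/4}\big).$$
Lemmas A.2(d) and A.3, with $m=1$, give $\|X_I\|_k\le CH(\rho_I)$. We claim that, w.h.p.,
$$|X_I(\beta)|\le C\rho_I^\kappa H(\rho_I)\qquad\text{for all }\beta\text{ and }I.\tag{15}$$

For each power of two $R\ge L$, take an $R^{-8}$-net of models. At each net point, consider the at most $CL$ intervals that meet the inner zone and have $\rho_I\in[R/2,4R]$. The probability that (15) fails for any of these is at most $\sum_RCLR^{8d-\kappa k}$. This tends to zero for large $k$.

Now take any $\beta$ and any $I$ meeting its inner zone, and choose $R$ with $\rho_I\in[R,2R)$. Apply (8) to $\tilde D(\cdot,v)$, with $\tau=R^{-4}$ and net points $\beta_\pm$, and integrate over $v$. Then replace the direction, normalized weight and inner zone of $\beta$ by those of $\beta_\pm$. The total error is at most $CL^2\tau$, because:

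- the gradient of $\tilde D$ is at most $CL$, and the direction changes by at most $C\tau$;
- the logarithm of the normalized weight changes by at most $CL\tau$;
- the inner zone changes on a fraction at most $CL\tau$ of $I$.

Also $\rho_I(\beta_\pm)\in[R/2,4R]$, since $\log\rho_I$ is $CL$-Lipschitz. If $I$ misses the inner zone of $\beta_\pm$, then $X_I(\beta_\pm)=0$. As $L^2\tau\le R^{-2}\le CH(\rho_I)$, this proves (15).

Summing over $I$ gives $|T_3|\le C\int_{\rm inner}q_\beta\,\rho^\kappa H(\rho)$. By (7) and the choice of $\kappa$, the terms containing $\varepsilon$ contribute at most $n^{-c}Q$.

For the remaining term, $\log(q_\beta\rho^{\kappa-3/4})$ is a uniformly convex quadratic in $v$, because $(3/4-\kappa)\gamma>1$. The integral of $q_\beta\rho^{\kappa-3/4}$ is therefore at most $C\ell$ times the sum of its values at $\pm v_*$. Hence
$$L^{1/4}\int_{\rm inner}q_\beta\,\rho^{\kappa-3/4}\le CQL^{1/4+1.1(\kappa-3/4)}\le CQL^{-1/2}.$$
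Thus $T_3=o(U)$, which completes the proof. □

### A.5. Remaining Proofs

The function $\gamma$ is rational and tends to infinity along rays, so its level sets have measure zero.

*Proof of Theorem 4.1.* Here $h^2=\varepsilon$ and $\gamma_c=1/\theta$. Section A.4 covers $\{\gamma>\gamma_c\}\setminus\mathcal E$. On a compact subset of $\{\gamma<\gamma_c\}$, choose $\kappa$ with $n^{3\kappa}(g+Q)=o(\varepsilon)$. Lemma A.4 then gives $\nabla\mathcal L=\mathbb EG_{\mathbb R^d}+o(\varepsilon)$ on the net, w.h.p.

For bounded $v$, we have $N\to\infty$, and (10) gives $\Delta_\omega\tilde D=-\varepsilon\pi_\omega+O(\varepsilon T^2)$. Moreover, $n\int\mathbb ET^2\,dp\le C/N$. The expected weight of the extra cost tends to zero, so $n\int\mathbb E\pi_\omega\,dp\to1$. By (11) and (9),
$$\mathbb E\partial\tilde D=-\varepsilon\big((\partial\log f)(0)+o(1)\big).$$
By Lemma A.2(d) and (7), predictions with $|v|>V$ contribute at most $C\varepsilon\int_{|v|>V}\langle v\rangle^3q_\beta+o(\varepsilon)$ to $\mathbb EG_{\mathbb R^d}$. Letting $V\to\infty$, we obtain uniformly
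$$\mathbb EG_{\mathbb R^d}=\varepsilon(\nabla J+o(1)),\qquad J(\beta)=-\log f_0(\beta)+\frac{s^2+(\beta^{\mathrm T}\mu)^2}{2t^2}.$$
The function $J$ is real analytic on the connected set $\mathbb R^d\setminus\{0\}$, and tends to $-\infty$ at zero. Its critical set therefore has measure zero. Away from this set, apply the net criterion with $\delta=\nabla J$. The required null set is $\mathcal E\cup\{\gamma=\gamma_c\}\cup\{\nabla J=0\}$. □

*Proof of Theorem 4.2.* We have $\nabla\mathcal S\to2(\beta-b)$ uniformly on compact sets, and the net criterion remains valid after adding $n^{-a}\mathcal S$. If $a\ge1/\gamma_c$, the added term is $O(g)$-Lipschitz, so Section A.3 applies. Section A.4 applies wherever $\gamma>\gamma_c$ and $a\gamma>1$, since $n^{-a}\le n^{-c}Q$ there. This proves the first assertion.

If $a<1/\gamma_c$, the same observation covers $\{a\gamma>1\}\setminus\mathcal E$. On compact subsets of $\{a\gamma<1\}$, Lemma A.4 with small $\kappa$ gives $|\nabla\mathcal L|\le Cn^{3\kappa}(g+Q)=o(n^{-a})$ on the net, w.h.p. Away from $b$, apply the net criterion with $\delta=\beta-b$. The required null set is $\mathcal E\cup\{b\}\cup\{a\gamma=1\}$. □

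*Proof of Proposition 3.1.* WRR is a minimum of quadratics indexed by permutations. Almost surely, their Hessians are eventually bounded by a constant. At a local minimum $\beta$, every active quadratic is stationary. Differentiating along $\beta$ gives $\sum_i(\beta^{\mathrm T}x_i)^2\le\sum_iy_i\beta^{\mathrm T}x_i$, so $|\beta|\le C$. Stationarity also gives
$$\mathcal R(\beta')\le\mathcal R(\beta)+C|\beta'-\beta|^2\qquad\text{for all }\beta'.$$
The empirical input measures converge almost surely in $W_2$. Hence $\mathcal R$ converges locally uniformly to
$$\mathcal R_\infty(\beta)=\sigma^2+|\beta-b|^2+\lambda\big((\beta^{\mathrm T}\mu)^2+(|\beta|-s)^2\big).$$
The inequality passes to the limit, so every limit point of local minima is either zero or a critical point of $\mathcal R_\infty$. These points form a closed null set, because $\mathcal R_\infty$ is nonconstant and analytic away from zero. With no shift, $\mathcal R_\infty=\sigma^2+|\beta-b|^2$ is smooth everywhere, and the only possible limit point is $b$. □
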